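# The sample and query complexity of covariance estimation under a Poincaré inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\pi\propto e^{-V}$ be a density on $\mathbb R^d$ with a smooth potential and a Poincaré inequality, and let $\kappa$ be its condition number. We show that its covariance can be estimated to relative error $\varepsilon$ from $N$ exact independent samples and $Q$ oracle queries if and only if $N+Q/\kappa\gtrsim(d+\kappa)/\varepsilon^2$, up to logarithmic factors. A query may be a value-and-gradient evaluation or an exact step of the proximal sampler. The upper bound follows from work of Kook and Zhang. We prove the lower bound, which shows that their Markov chain estimator is optimal among all algorithms in this model. The main tool is a trace inequality that limits what adaptive gradient queries can learn about a slowly varying signal hidden in a rapidly varying Gaussian field.

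## 1 Introduction

We study the cost of estimating the covariance $\Sigma$ of a distribution $\pi\propto e^{-V}$ on $\mathbb R^d$. The potential is $\beta$-smooth but need not be convex, and $\pi$ satisfies a Poincaré inequality with constant $C_{\mathsf{PI}}(\pi)\le\kappa/\beta$. The goal is a matrix $\widehat\Sigma$ with
$$\|\widehat\Sigma-\Sigma\|\le\varepsilon\|\Sigma\|.\tag{1.1}$$

Kook and Zhang [KZ24] asked for the sample and query complexity of this task. They showed that it suffices to run a single trajectory of the proximal sampler, keep every $O(\kappa)$-th iterate, and take the empirical covariance of
$$\widetilde O\Big(\frac d{\varepsilon^2}\Big(1+\frac{C_{\mathsf{PI}}(\pi)}{\operatorname{tr}\Sigma}\Big)\Big)\tag{1.2}$$
of these iterates. The number of steps is therefore a relaxation time multiplied by a sample size.

It is not clear that the two costs should multiply. A query algorithm does not have to produce samples. It can jump to any point, and it sees exact derivatives, from which it can build control variates and quadrature rules. For a Gaussian target, $d+1$ gradient queries determine $\Sigma$ exactly, whatever $\kappa$ and $\varepsilon$ are. This leads to the following question.

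> **Question:** Can any algorithm estimate the covariance under a Poincaré inequality without paying one relaxation time for each effective sample?

### 1.1 Results

**Optimality of MCMC.** The answer is no. This remains true if the algorithm is given exact samples from $\pi$, and if an exact proximal step counts as a single query.

**Theorem 1** (Informal; see Theorem 6). *Up to logarithmic factors, (1.1) can be achieved with $N$ independent samples and $Q$ queries if and only if*
$$N+\frac Q\kappa\gtrsim\frac{d+\kappa}{\varepsilon^2}.$$

In the worst case, then, $\kappa$ queries are worth one sample, and the query complexity is $\widetilde\Theta(\kappa(d+\kappa)/\varepsilon^2)$. The dependence on $\kappa$ is quadratic once $\kappa$ exceeds $d$. The formal statement also shows that the factor $1+C_{\mathsf{PI}}/\operatorname{tr}\Sigma$ in (1.2) is necessary throughout its range.

**Applications.** The same characterization holds for the spectral approximation needed in isotropic rounding (Corollary 10). With value-and-gradient queries alone, the complexity is determined up to the cost of one proximal step, which is a well-conditioned log-concave sampling problem (Corollary 11).

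### 1.2 Related work

**Covariance estimation from Markov chains.** After [KZ24], upper bounds were obtained for the unadjusted Langevin algorithm [Nak26] and for learning preconditioners [HMN26, HL26]. For convex bodies, Liu, Peng, Stepin and Tang [LPST26] showed that rounding takes $\widetilde\Theta(d^3)$ membership queries. Their lower bound hides a direction in the center of mass.

**Query complexity of sampling.** The proximal sampler was introduced in [LST21] and analyzed under a Poincaré inequality in [CCSW22]. One step can be implemented to high accuracy with $\widetilde O(d^{1/5})$ gradients [CCLZ26], and samplers with subpolynomial dimension dependence appear in [Ope26, GYH+26]. Lower bounds are known for Gaussian sampling [CdDL+23] and for normalizing constants [GLL20].

The closest work is that of Zhou and Suzuki [ZS26]. They use hidden caps to prove that one sample costs $\Omega(\kappa)$ queries under a log-Sobolev inequality. They also use Gaussian random fields to prove that a well-conditioned log-concave sample costs more than $\operatorname{polylog}d$ queries. Our instances are of the same two kinds. Their bounds concern the first sample, and do not exclude amortizing its cost over an estimation task.

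**Quadrature and Schur products.** Vybíral's strengthening of the Schur product theorem [Vyb20] gives quadrature lower bounds for kernels that are squares [HKNV21]. Our Lemma 12 is a relative of that result for observations that include derivatives. Its proof averages over shifts, an idea used for leverage scores of sparse Fourier sums [EMM20]. The new step is Lemma 13, which gains a factor $\kappa$ on the gradient observations. We also use planting [AC08], a two-scale argument for functional inequalities as in [OR07], and the collocation method of [LSV18].

### 1.3 Organization

§2 sets up the model. §3 states the main results and sketches their proofs, and §4 gives the applications. The proofs are in §5 and §6, with one numerical lemma in Appendix A.

## 2 Preliminaries

### 2.1 Notation

The symbol $\|\cdot\|$ is the Euclidean or operator norm, and $\gamma$ is the standard Gaussian measure. The constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, are universal. We set
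$$L:=\log(d\kappa/\varepsilon),$$
and $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hide powers of $L$.

Throughout, $\kappa\ge16$, $\varepsilon\le\varepsilon_0$ and $d\ge L^{C_0}$, for a small universal $\varepsilon_0$ and a large universal $C_0$. In particular, $L$ exceeds any prescribed constant. The notation $o(\cdot)$ refers to $L\to\infty$ in this range. The *tube* of width $\rho$ is the set of complex vectors $w$ with $\|\operatorname{Im}w\|\le\rho$.

### 2.2 Background

**Definition 2.** The Poincaré constant $C_{\mathsf{PI}}(\pi)$ is the least $C$ such that $\operatorname{var}_\pi F\le C\,\mathbb E_\pi\|\nabla F\|^2$ for all smooth $F$.

We use the following standard facts; see [BGL14].

- An $\alpha$-strongly log-concave measure has $C_{\mathsf{PI}}\le1/\alpha$ and Gaussian concentration.
- The constant of a product is the largest constant of a factor, and the Laplace measure has constant $4$.
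- Changing a density by a factor in $[e^{-b},e^b]$ changes $C_{\mathsf{PI}}$ by a factor of at most $e^{2b}$.

We also use the Cramér–Rao and Brascamp–Lieb inequalities,
$$(\mathbb E_\pi\nabla^2V)^{-1}\preceq\operatorname{Cov}(\pi)\preceq\mathbb E_\pi[(\nabla^2V)^{-1}],\tag{2.1}$$
the second only for strongly convex $V$. The first gives $\Sigma\succeq I/\beta$ whenever $\|\nabla^2V\|\le\beta$.

**Definition 3.** An *$(N,Q)$-algorithm* receives $N$ independent samples from $\pi$ and makes at most $Q$ adaptive queries. Each query is of one of two types.

- A *first-order query* at $w$ returns $(V(w),\nabla V(w))$ exactly.
- A *restricted Gaussian oracle (RGO) query* at $(w,h)$, with $0<h\le1/(2\beta)$, returns a fresh sample from the density proportional to $\exp(-V(\cdot)-\|\cdot-w\|^2/(2h))$.

Randomness and computation are unrestricted.

A step of the proximal sampler adds $\mathcal N(0,hI)$ noise and then makes one RGO query. Its kernel is reversible and contracts $\chi^2(\cdot\,\|\,\pi)$ by the factor $(1+h/C_{\mathsf{PI}}(\pi))^{-2}$ [CCSW22, Theorem 4].

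**Theorem 4** ([KZ24, Theorem 9 and Corollary 10]). *Let $\overline\Sigma$ be the empirical covariance of $K$ consecutive iterates of a reversible chain with spectral gap at least $0.99$, started from its stationary law $\pi$. Independent samples are a special case. Each of the following holds with probability $1-O(1/d)$.*

1. *$\|\overline\Sigma-\Sigma\|\le\varepsilon\|\Sigma\|$, if $K\gtrsim\frac d{\varepsilon^2}\big(1+\frac{C_{\mathsf{PI}}(\pi)}{\operatorname{tr}\Sigma}\big)\log^2\frac{d(C_{\mathsf{PI}}(\pi)+\operatorname{tr}\Sigma)}{\varepsilon\|\Sigma\|}\log^2d$.*
2. *$(1-\varepsilon)\Sigma\preceq\overline\Sigma\preceq(1+\varepsilon)\Sigma$, if $K\gtrsim\frac{d+C_{\mathsf{PI}}(\nu)}{\varepsilon^2}\log^2\frac{d(d+C_{\mathsf{PI}}(\nu))}\varepsilon\log^2d$, where $\nu=(\Sigma^{-1/2})_\#\pi$.*

## 3 The cost of covariance estimation

We work with the following class of targets. The smoothness $\beta$ is known, and its value is immaterial because we can dilate space.

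**Assumption 5.** *For a parameter $1\le\phi\le\max(1,\kappa/d)$, the potential $V\in C^2(\mathbb R^d)$ satisfies:*

1. *$\|\nabla^2V\|\le\beta$ and $\beta C_{\mathsf{PI}}(\pi)\le\kappa$;*
2. *$V(0)-\inf V\le d$ and $\beta\,\mathbb E_\pi\|X\|^2\le(\kappa d)^2$;*
3. *$\beta\operatorname{tr}\Sigma\ge\kappa/\phi$.*

Item 2 says that the origin is a reasonable starting point. It follows the initialization hypothesis of [KZ24], but omits their condition $\nabla V(0)=0$, which the upper bound does not need. Item 3 gives $C_{\mathsf{PI}}(\pi)/\operatorname{tr}\Sigma\le\phi$. By (2.1), it holds automatically when $\phi=\max(1,\kappa/d)$, and in that case $d\phi\asymp d+\kappa$.

### 3.1 Main results

An algorithm *succeeds* if it achieves (1.1) with probability at least $2/3$ for every target satisfying Assumption 5.

**Theorem 6.** *Let $\kappa\ge16$, $\varepsilon\le\varepsilon_0$ and $d\ge L^{C_0}$.*

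1. *Every successful $(N,Q)$-algorithm satisfies $N+Q/\kappa\ge L^{-C_0}\,d\phi/\varepsilon^2$.*
2. *If $N+Q/\kappa\ge L^{C_0}\,d\phi/\varepsilon^2$, then a successful $(N,Q)$-algorithm exists.*

Part 1 combines two lower bounds, which have different causes.

**Proposition 7.** *If $\kappa\le d$, so that $\phi=1$, then success requires $N\gtrsim d/\varepsilon^2$ or $Q=\widetilde\Omega(\kappa d/\varepsilon^2)$.*

**Proposition 8.** *If $\kappa\ge d$, then success requires $N+Q/\kappa\gtrsim d\phi/(\varepsilon^2L^{14})$.*

**Remark 9** (Warm starts). Taking $N=1$ shows that the query lower bound holds for an algorithm started exactly at stationarity. It is therefore not a consequence of burn-in.

**Proof sketch.** For Proposition 7, we begin with a Gaussian variable $y$ of variance about $\kappa$ and perturb its covariance by a random matrix with about $d^2$ parameters. The perturbation of the potential has size about $\varepsilon\sqrt d$, and each of its partial derivatives has size about $\varepsilon/\sqrt\kappa$.

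We add Gaussian fields, called *masks*, whose values have size nearly $\sqrt d$ and whose partial derivatives have size nearly $1$. The masks oscillate in auxiliary variables. They average out when those variables are integrated, so they affect neither the covariance of $y$ nor the order of the Poincaré constant.

A single query then carries information about $\varepsilon^2(1+d/\kappa)$. The difficulty is that the masks are fixed analytic functions, and exact queries could be combined to cancel them. Lemma 13 shows that, for suitably chosen masks, no arrangement of $Q$ queries gains more than $Q$ times this amount. Learning $d^2$ parameters therefore takes about $\kappa d/\varepsilon^2$ queries.

For Proposition 8, put $r=d\phi$. In dimension $O(L)$, we mark roughly a fraction $1/(\kappa r)$ of the orthants. Each marked orthant has its mass multiplied by about $\kappa$ and spread along a spike of length about $\sqrt\kappa$. The spikes dominate the variance, so the algorithm must estimate the fraction of marks to relative error $O(\varepsilon)$. A sample finds a mark with probability about $1/r$, and a query finds one with probability about $1/(\kappa r)$.

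## 4 Applications

In this section, targets are required to satisfy only items 1 and 2 of Assumption 5.

### 4.1 Isotropic rounding

To whiten a distribution, one needs relative accuracy in every direction.

**Corollary 10.** *Up to powers of $L$, the condition $N+Q/\kappa\gtrsim(d+\kappa)/\varepsilon^2$ is necessary and sufficient for finding, with probability $2/3$, a matrix with $(1-\varepsilon)\Sigma\preceq\widehat\Sigma\preceq(1+\varepsilon)\Sigma$.*

### 4.2 First-order queries alone

**Corollary 11.** *The least number $Q^\star$ of first-order queries that achieves (1.1) with probability $2/3$ satisfies*
$$\widetilde\Omega\Big(\frac{\kappa(d+\kappa)}{\varepsilon^2}\Big)\le Q^\star\le\widetilde O\Big(d^{1/5}\,\frac{\kappa(d+\kappa)}{\varepsilon^2}\Big).$$

The dependence on $\kappa$ and $\varepsilon$ is thus sharp in this model too. The factor $d^{1/5}$ is only the cost of one RGO query at inverse-polynomial accuracy, and any better implementation can replace it. We do not use the subpolynomial samplers of [Ope26, GYH+26] in our statements.

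## 5 Details for the main results

### 5.1 Leverage of first-order observations

Fix points $w_1,\dots,w_Q\in\mathbb R^D$. For a smooth function $g$, let
$$Jg:=(g(w_i),\nabla g(w_i))_{i\le Q}\in\mathcal A:=(\mathbb C\times\mathbb C^D)^Q.$$
Give each factor of $\mathcal A$ the product $(s,u)(t,v)=(st,sv+tu)$. Then $\mathcal A$ is a commutative algebra and $J(gg')=(Jg)(Jg')$.

For positive semidefinite matrices $A=\sum_ia_ia_i^*$ and $B=\sum_jb_jb_j^*$ on $\mathcal A$, define
$$A\odot B:=\sum_{i,j}(a_ib_j)(a_ib_j)^*.$$
This is the image of $A\otimes B$ under the multiplication map. It is therefore well defined, bilinear, commutative, associative and monotone in each argument.

For a kernel $K(w,w')=\sum_ig_i(w)\overline{g_i(w')}$, write $[K]:=\sum_i(Jg_i)(Jg_i)^*$. If a field $W$ has covariance $K$, then $JW$ has covariance $[K]$. Also, $[KK']=[K]\odot[K']$.

Define the *leverage* $\operatorname{lev}(A\mid K):=\operatorname{tr}(K^+A)$ if $\operatorname{range}A\subseteq\operatorname{range}K$, and $+\infty$ otherwise. It is additive in $A$, and
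$$\operatorname{lev}(vv^*\mid K)=\sup_u\{2\operatorname{Re}u^*v-u^*Ku\}.$$
Hence it is convex and nonincreasing in $K$. It is unchanged by $(A,K)\mapsto(TAT^*,TKT^*)$ for invertible $T$, and $\operatorname{lev}(A\mid A)=\operatorname{rank}A$.

We call $k$ a *Fourier kernel* if $k(w,w')=\mathbb E\,e^{i\langle\omega,w-w'\rangle}$ for a symmetric, finitely supported random frequency $\omega$. A product of Fourier kernels is a Fourier kernel.

**Lemma 12.** *If $k$ is a Fourier kernel and $A,K\succeq0$, then*
$$\operatorname{lev}(A\mid K\odot[k])\le\operatorname{lev}(A\odot[k]\mid K).$$

*Proof.* Let $T_\omega$ be multiplication by $Je^{i\langle\omega,\cdot\rangle}$. Then $T_\omega^{-1}=T_{-\omega}$ and $A\odot[k]=\mathbb E\,T_\omega AT_\omega^*$. By additivity, invariance, convexity and the symmetry of $\omega$,
$$\operatorname{lev}(A\odot[k]\mid K)=\mathbb E\operatorname{lev}(A\mid T_{-\omega}KT_{-\omega}^*)\ge\operatorname{lev}(A\mid K\odot[k]).\qquad\square$$

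**Lemma 13** (Masking). *Let $\Gamma,k,k'$ be Fourier kernels, let $n\ge1$ be an integer, and set*
$$K_1:=\Gamma k^2,\qquad K_2:=\Gamma^{2n+1}k^{2n+2}(k')^2.\tag{5.1}$$
*For every choice of the $Q$ points,*
$$\operatorname{lev}([\Gamma]\mid[K_1+K_2])\le Q+\frac{QD}{2n+1}.$$

*Proof.* Put $H=\Gamma k$ and $G=[H]+[H^{2n+1}(k')^2]$. Since $[K_1+K_2]=G\odot[k]$, Lemma 12 reduces the claim to the same bound for $\operatorname{lev}([H]\mid G)$.

Write $[H]=XX^*$. Let $P$ be the orthogonal projection onto the row space of the $Q$ rows of $X$ that correspond to function values. Set
$$H_{\rm v}=XPX^*,\qquad H_{\rm g}=X(I-P)X^*.$$
The matrix $H_{\rm v}$ has rank at most $Q$ and satisfies $H_{\rm v}\preceq G$. Thus $\operatorname{lev}(H_{\rm v}\mid G)\le Q$.

The range of $H_{\rm g}$ lies in the ideal of $\mathcal A$ where all value coordinates vanish. This ideal has dimension $QD$, and the product of any two of its elements is zero. Therefore $H_{\rm g}\odot H_{\rm g}=0$, and the binomial theorem gives
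$$[H]^{\odot(2n+1)}=H_{\rm v}^{\odot(2n+1)}+(2n+1)\,H_{\rm g}\odot[H]^{\odot2n}.$$
With the Fourier kernel $q=H^nk'$, it follows that $G\succeq(2n+1)\,H_{\rm g}\odot[q]\odot[q]$. A second application of Lemma 12 yields
$$\operatorname{lev}(H_{\rm g}\mid G)\le\frac{\operatorname{lev}(H_{\rm g}\odot[q]\mid H_{\rm g}\odot[q])}{2n+1}\le\frac{QD}{2n+1}.\qquad\square$$

### 5.2 The lower bound for $\kappa\le d$

#### 5.2.1 Construction

Set
$$m=\lfloor d/3\rfloor,\quad n=\lfloor\kappa/16\rfloor,\quad\beta=2,\quad\sigma=320\varepsilon,\quad\ell=200L,\quad a^2=m/L^4,\quad\eta=e^{-10L}.$$
We work with $w=(x,y,z)\in(\mathbb R^m)^3$. Any remaining coordinates are independent standard Gaussians, and we ignore them. Let $\Lambda\ge1$ be a universal constant, fixed in Lemma 16; the constant $\varepsilon_0$ is chosen afterwards. Write $\Psi(u)=\prod_{i\le m}\cos u_i$, which is the characteristic function of a uniform sign vector.

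**The signal.** Let $\theta=(\theta_{ij})_{i<j}$ be a standard Gaussian vector of dimension $M=\binom m2$. Let $B$ be the symmetric matrix with zero diagonal and $B_{ij}=\sigma\theta_{ij}/\sqrt m$ for $i<j$. Define
$$g_B(u):=\frac{\Lambda m}2\,\big(\nabla\Psi^{\mathsf T}B\,\nabla\Psi\big)\Big(\frac u{\sqrt{\Lambda m}}\Big),\qquad f_B(y):=g_B(y/\sqrt n).$$

**The masks.** Define $K_1,K_2$ by (5.1), with
$$\Gamma=\Psi\Big(\frac{y-y'}{\sqrt{\Lambda nm}}\Big)^2,\qquad k=\Psi\Big(\sqrt{\frac\ell{nm}}\,(x-x')\Big),\qquad k'=\Psi\Big(\sqrt{\frac\ell m}\,(z-z')\Big).$$
Let $W_1(x,y)$ and $W_2(x,y,z)$ be centered Gaussian fields with covariances $a^2K_1$ and $a^2K_2$, independent of each other and of $B$. If a kernel has frequency law $(q_\omega)$, its field is the trigonometric polynomial
$$a\sum_\omega\sqrt{q_\omega}\,\big(\xi_\omega\cos\langle\omega,w\rangle+\xi'_\omega\sin\langle\omega,w\rangle\big)\tag{5.2}$$
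with independent standard Gaussian coefficients. With $W=W_1+W_2$, the potential is
$$V(w):=\frac{\|x\|^2+\|y\|^2}{2n}+\frac{\|z\|^2}2+f_B(y)+W(w).$$

#### 5.2.2 Properties of the target

**Lemma 14** (The signal). *The function $g_B$ is even. On the tube of width $\sqrt{\Lambda m}$,*
$$\|\nabla^jg_B\|\le C\|B\|(\Lambda m)^{1-j/2}\qquad(0\le j\le3),$$
*with $C$ independent of $\Lambda$. Moreover, $\nabla^2g_B(0)=B$, and $\operatorname{Cov}(Jf_B)\preceq\Lambda^2\sigma^2m\,[\Gamma]$ for any fixed points.*

*Proof.* For complex $u$,
$$\|\nabla\Psi(u)\|^2\le\prod_i(|\cos u_i|^2+|\sin u_i|^2)=\prod_i\cosh(2\operatorname{Im}u_i)\le e^{2\|\operatorname{Im}u\|^2}.$$
Cauchy's estimates on complex lines now give the derivative bounds. The map $\nabla\Psi$ is odd and equals $-u+O(\|u\|^3)$ near the origin. This gives evenness and the Hessian at $0$.

For $I\subseteq[m]$, let $\psi_I(u)=\prod_{i\in I}\sin u_i\prod_{i\notin I}\cos u_i$. Then $\Psi(u-u')=\sum_I\psi_I(u)\psi_I(u')$. So $\Psi(u-u')^2$ is the sum of the rank-one kernels of all the products $\psi_I\psi_{I'}$. The signal uses only some of these products:
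$$f_B(y)=\Lambda\sigma\sqrt m\,\sum_{i<j}\theta_{ij}\,(\psi_{\{i\}}\psi_{\{j\}})\big(y/\sqrt{\Lambda nm}\big).$$
The covariance bound follows. $\square$

**Lemma 15** (The masks). *With probability at least $0.995$, the following hold.*

1. *For $F=W_1(\sqrt n\,\cdot)$ and for $F=W_2$, on a tube of width $\rho\asymp\sqrt{m/L}$,*
$$|F|=o(m),\qquad\|\nabla F\|=o(\sqrt m),\qquad\|\nabla^2F\|=o(1).$$
2. *For all $x,y\in\mathbb R^m$,*
$$\Big|\log\int e^{-W_2(x,y,v)}\,d\gamma(v)-\frac{a^2}2\Big|\le\eta,\qquad\Big|\log\int e^{-W_1(\sqrt nv,\,y)}\,d\gamma(v)-\frac{a^2}2\Big|\le\eta.$$

*Proof.* **(1)** For either $F$, the frequency has independent coordinates. Each coordinate is a scaled sum of independent signs, with variance at most $s^2:=6\ell/m$. By (5.2),
$$\mathbb E|F(w)|^2=a^2\,\mathbb E\cosh(2\langle\omega,\operatorname{Im}w\rangle)\le a^2e^{2s^2\|\operatorname{Im}w\|^2}.$$
Cauchy's estimate for $L^2$-valued functions then gives
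$$\|F(w)-F(w')\|_{L^2}\lesssim a\min(1,s\|w-w'\|)$$
on the tube of width $1/s$. The field is periodic in each real coordinate, with period at most $e^{O(L)}$. By Dudley's entropy bound and Markov's inequality, the event
$$\mathcal E:=\Big\{\sup_{\|\operatorname{Im}w\|\le1/s}|F(w)|\le Ca\sqrt{mL}\Big\}$$
has probability at least $0.999$. On $\mathcal E$, Cauchy's estimates on the tube of width $\rho=1/(2s)$ bound $|F|$, $\|\nabla F\|$ and $\|\nabla^2F\|$ by $CmL^{-3/2}$, $C\sqrt m/L$ and $CL^{-1/2}$.

**(2)** Write $F=F(u,v)$, where $v\in\mathbb R^m$ is the variable being integrated. In both cases, $F(u,\cdot)$ has covariance $a^2R(v-v')$, where $R(\Delta)=\Psi(\sqrt{\ell/m}\,\Delta)^2$.

Let $v,v'\sim\gamma$ be independent. Each coordinate of $v-v'$ has absolute value in $[1,2]$ with probability greater than $0.322$. By Hoeffding's inequality, at least $m/4$ coordinates do so, except with probability $e^{-m/100}$. Since $\cos^2t\le e^{-t^2}$ for $|t|\le\pi/2$, we get
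$$\mathbb P\big(R(v-v')>e^{-50L}\big)\le e^{-m/100}.$$
Consequently,
$$\mathbb E_{\mu\otimes\mu}R(v-v')\le2e^{-50L}\quad\text{for every probability measure }\mu\le e^{m/500}\gamma.\tag{5.3}$$

Fix $u$ and put $Z_u=\int e^{-F(u,v)}d\gamma(v)$. Then $\mathbb EZ_u=e^{a^2/2}$, and
$$\frac{\mathbb EZ_u^2}{(\mathbb EZ_u)^2}=\mathbb E_{\gamma\otimes\gamma}e^{a^2R(v-v')}\le\exp(a^2e^{-50L})+e^{a^2-m/100}\le1+e^{-48L}.$$
Hence $|\log Z_u-a^2/2|\le e^{-20L}$ with probability $1-o(1)$.

To make this uniform in $u$, view $\log Z_u$ as a function of the Gaussian coefficients in (5.2). Its squared gradient norm is $a^2\,\mathbb E_{\mu\otimes\mu}R(v-v')$, where $\mu\propto e^{-F(u,\cdot)}\gamma$. On $\mathcal E$, this is at most $e^{-48L}$ by (5.3). Since $\mathcal E$ is a convex set of coefficients, the restriction of $\log Z_u$ to $\mathcal E$ has an $e^{-24L}$-Lipschitz extension to the whole space. The median of the extension is within $e^{-20L}$ of $a^2/2$. Gaussian concentration gives
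$$\mathbb P\big(\mathcal E\cap\{|\log Z_u-a^2/2|>2e^{-20L}\}\big)\le2\exp(-e^{8L}/2).$$

Take a union bound over an $e^{-20L}$-net of a period cell, which has $e^{O(mL)}$ points. On $\mathcal E$, the map $u\mapsto\log Z_u$ is $\sqrt m$-Lipschitz, so the claim extends to every $u$. $\square$

Let $\mathcal G$ be the event that the conclusions of Lemma 15 hold and $\|B\|\le3\sigma$. The standard norm bound for Gaussian matrices gives $\mathbb P(\mathcal G)\ge0.99$. Write $\mu_B\propto e^{-g_B}\gamma$.

**Lemma 16.** *On $\mathcal G$, Assumption 5 holds, $C_{\mathsf{PI}}(\pi)\le8n$, and*
$$\big\|\operatorname{Cov}_\pi(y)/n-(I-B)\big\|\le\sigma/40.$$

*Proof.* **Smoothness and initialization.** By Lemmas 14 and 15, we have $\|\nabla^2V\|\le2$, $|f_B+W|\le m$ and $\|\nabla(f_B+W)\|\le\sqrt m$. Thus $V(0)-\inf V\le d$. The identity $\mathbb E\langle X,\nabla V(X)\rangle=d$ gives $\mathbb E\|X\|^2/n\le d+\sqrt m\,\mathbb E\|X\|$, so $\mathbb E\|X\|^2\le3n^2d$. Item 3 of the assumption is automatic.

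**Poincaré inequality.** Put $u=(x,y)$. The measure proportional to $\exp(-\|u\|^2/(2n)-f_B-W_1)$ is $1/(2n)$-strongly log-concave. By Lemma 15(2), the $u$-marginal of $\pi$ has density within a factor $e^{\pm2\eta}$ of it. The marginal therefore has Poincaré constant at most $3n$. The conditional law of $z$ given $u$ has constant at most $2$.

For a test function $F$, let $\overline F(u)=\mathbb E[F\mid u]$. Then
$$\nabla\overline F=\mathbb E[\nabla_uF\mid u]-\operatorname{Cov}(F,\nabla_uV\mid u).$$
For each unit vector $e$, the function $\langle e,\nabla_uV\rangle$ is $\frac12$-Lipschitz in $z$. By Cauchy–Schwarz and the conditional Poincaré inequality, the covariance term has squared norm at most $\mathbb E[\|\nabla_zF\|^2\mid u]$. Hence
$$\operatorname{var}F\le2\,\mathbb E\|\nabla_zF\|^2+3n\,\mathbb E\|\nabla\overline F\|^2\le8n\,\mathbb E\|\nabla F\|^2.$$
In particular, $\beta C_{\mathsf{PI}}(\pi)\le\kappa$.

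**Covariance.** The measure $\mu_B$ is even and $\frac12$-strongly log-concave, so its second moment is at most $2m$. Both bounds in (2.1) equal $I-\mathbb E_{\mu_B}\nabla^2g_B+O(\sigma^2)$ in operator norm. The third-derivative bound in Lemma 14 then gives
$$\|\operatorname{Cov}(\mu_B)-(I-B)\|\le C\sigma/\sqrt\Lambda+C\sigma^2.$$
Integrating out $z$ and then $x$, we see that $y/\sqrt n$ has density within a factor $e^{\pm4\eta}$ of $\mu_B$. This changes the covariance by $O(\eta)$. Choose $\Lambda$ large and then $\varepsilon_0$ small. $\square$

#### 5.2.3 Proof of Proposition 7

Suppose an algorithm succeeds with $N\le cd/\varepsilon^2$ and $Q\le\kappa d/(\varepsilon^2L^C)$, where $c$ is small and $C$ is large.

**(1) Removing RGO queries.** An RGO query at $(w,h)$ amounts to sampling with the potential $U(v)=V(w+\sqrt hv)+\|v\|^2/2$. On $\mathcal G$, its Hessian lies between $\frac12I$ and $\frac32I$ on real space, and is bounded on the tube of width $\rho$. Its minimizer is within $O(\sqrt d)$ of the minimizer of its known quadratic part.

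By Lemma 19, $L^{O(1)}$ gradient queries simulate the answer to total variation error $e^{-3L}$. We obtain an algorithm that makes at most $Q'=QL^{O(1)}$ first-order queries on every input, and succeeds with probability $2/3-o(1)$ on each instance in $\mathcal G$.

**(2) Estimating the signal.** Put $\widehat B=I-\widehat\Sigma_{yy}/n$ and $\widehat\theta_{ij}=\sqrt m\,\widehat B_{ij}/\sigma$. Since $\|\Sigma\|\le C_{\mathsf{PI}}(\pi)\le8n$, success on $\mathcal G$ implies $\|\widehat B-B\|\le\sigma/20$. Passing to the Frobenius norm, it implies the event
$$\mathcal S:=\{\|\widehat\theta-\theta\|^2\le M/100\}.$$
If $\mathbb P$ is the joint law of the instance, the samples and the output, then $\mathbb P(\mathcal S\cap\mathcal G)\ge0.6$.

**(3) Planting the samples.** Let $\pi_B$ be the target with $W$ removed. Put $Z=\int e^{-W}d\pi_B$ and $K=a^2(K_1+K_2)$. Define a second experiment $\mathbb P_1$ as follows. Draw $B$ from its prior and $X_1,\dots,X_N$ independently from $\pi_B$. Then draw $W$ with covariance $K$ and mean $-\sum_iK(X_i,\cdot)$, and run the algorithm on these data. Gaussian change of measure gives
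$$\frac{d\mathbb P_1}{d\mathbb P}=(Ze^{-a^2})^N\exp\Big(-\sum_{i<j}K(X_i,X_j)\Big).$$

On $\mathcal G$, Lemma 15(2) gives $|\log Z-a^2|\le2\eta$. Also, $0\le K\le2a^2k^2$, and under $\pi$ the law of $x/\sqrt n$ is at most $e^{o(m)}\gamma$. By (5.3), the sum over pairs has conditional expectation at most $N^2e^{-48L}$. Since $N\le e^{2L}$, the likelihood ratio is $1-o(1)$ on $\mathcal G$, outside an event of probability $o(1)$. Therefore $\mathbb P_1(\mathcal S)\ge1/2$.

Let $\mathbb P_0$ be the same experiment as $\mathbb P_1$, except that the $X_i$ are drawn from $\pi_0$, independently of $B$. The Gaussian log-Sobolev inequality and Lemma 14 give
$$\mathsf{KL}(\mathbb P_1\|\mathbb P_0)=N\,\mathbb E\,\mathsf{KL}(\mu_B\|\gamma)\le\frac N2\,\mathbb E\sup\|\nabla g_B\|^2\lesssim Nm\sigma^2.\tag{5.4}$$

**(4) Queries do not reveal the signal.** Under $\mathbb P_0$, condition on the samples and the random seed. After subtracting known quantities, the algorithm observes $A\theta+JW'$. Here $A\theta=Jf_B$, and $W'$ is a centered field with covariance $K$, independent of $\theta$.

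Each query point is a function of the earlier answers. By induction on the queries, the posterior is the Gaussian law obtained by treating the realized points as fixed. Lemmas 13 and 14 apply to every realization, and give
$$\operatorname{lev}(AA^{\mathsf T}\mid[K])\le\frac{\Lambda^2\sigma^2m}{a^2}\,Q'\Big(1+\frac{3m}{2n+1}\Big)\le\frac{C\varepsilon^2L^4Q'd}\kappa\le M.$$
The posterior precision of $\theta$ is thus $I+A^{\mathsf T}[K]^+A$, with trace at most $2M$ and determinant at most $2^M$. A ball of radius $\sqrt M/10$ in $\mathbb R^M$ has volume at most $(2\pi e/100)^{M/2}$. Multiplying by the maximum of the posterior density, we get
$$\mathbb P_0(\mathcal S)\le(2e/100)^{M/2}\le e^{-M}.$$

By data processing and (5.4),
$$\frac M2\le\mathbb P_1(\mathcal S)\log\frac1{\mathbb P_0(\mathcal S)}\le CNm\sigma^2+\log2.$$
This is a contradiction when $c$ is small. $\square$

### 5.3 The lower bound for $\kappa\ge d$

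#### 5.3.1 Construction

Set $r=d\phi\in[d,\kappa]$, $p=\lceil40L\rceil$ and $S=(\kappa/p^7)^{1/2}$. Our standing assumptions give $S\ge p$ and $p^7/r=o(1)$. For $x\in\mathbb R^p$, define
$$\tau(x)=\min_i|x_i|,\qquad|s|_*=(s^2+p^{-4})^{1/2},\qquad\widetilde\tau(x)=-p^{-3}\log\sum_ie^{-p^3|x_i|_*}.$$
Then $|\widetilde\tau-\tau|\le p^{-2}$, $\|\nabla\widetilde\tau\|\le1$ and $\|\nabla^2\widetilde\tau\|\le2p^3$. Fix a smooth nondecreasing function $\vartheta$ equal to $0$ on $(-\infty,3]$ and to $1$ on $[4,\infty)$. Put
$$g(s)=\vartheta(ps)\,\big((p-1/S)\,s+\log(S/p)\big).$$
We have $g\ge0$, $|g'|\lesssim p^2$ and $|g''|\lesssim p^3$.

For a set $\mathcal M\subseteq\{\pm1\}^p$ of *marked* orthants, let
$$V_{\mathcal M}(x)=\sum_i|x_i|_*-\mathbf 1\{\operatorname{sign}x\in\mathcal M\}\,g(\widetilde\tau(x)).$$
The last term vanishes when $\tau(x)\le2/p$, so $V_{\mathcal M}$ is smooth. It is $Cp^2$-Lipschitz and $\beta$-smooth with $\beta=Cp^5$. Since $g(s)\le ps+\log S$ for $s\ge0$, we also have $V_{\mathcal M}(0)-\inf V_{\mathcal M}\le\log S+O(1)\le d$.

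The other $d-p$ coordinates of the target are independent centered Gaussians of variance $2\kappa/(\beta r)$. They satisfy item 1 of Assumption 5, and they ensure $\beta\operatorname{tr}\Sigma\ge\kappa/\phi$.

#### 5.3.2 Properties of the target

**Lemma 17.** *For every $\mathcal M$, the measure proportional to $e^{-V_{\mathcal M}}$ has Poincaré constant at most $CpS^2\le\kappa/\beta$.*

*Proof.* Let $\nu$ be the product Laplace probability measure. Up to normalization and a bounded change of density, our measure is
$$\widetilde\nu:=\exp\big(\mathbf 1\{\operatorname{sign}x\in\mathcal M\}\,g(\tau(x))\big)\,\nu\ \ge\ \nu.$$

Decompose the orthant with sign vector $\varsigma$ into rays $b+s\varsigma$, where $b$ lies on its boundary and $s=\tau(x)\ge0$. Under $\nu$, the variable $s$ is independent of $b$ and has density $q_0(s)=pe^{-ps}$. In a marked orthant, $\widetilde\nu$ replaces $q_0$ by $q=q_0e^g$.

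Put $s_0=4/p$. On $[0,s_0]$, we have $p\asymp q_0\le q\lesssim S$. For $s\ge s_0$, we have $q(s)=Se^{-s/S}$. Thus $\int q\asymp S^2$. For a function $F$ on the ray, the fundamental theorem of calculus and Hardy's inequality for the exponential weight give
$$\sup_{[0,s_0]}F^2\lesssim\int(F^2+F'^2)\,q_0,\qquad\int_{s_0}^\infty(F-F(s_0))^2q\le4S^2\int_{s_0}^\infty F'^2q.$$
Together these imply $\int F^2q\lesssim S^2\big(\int F'^2q+\int F^2q_0\big)$.

Now let $F$ be a function on $\mathbb R^p$ with $\int F\,d\nu=0$. Along a ray, $F'^2\le p\|\nabla F\|^2$. Integrating over the rays and adding the unmarked orthants, we obtain
$$\int F^2d\widetilde\nu\lesssim S^2\Big(p\int\|\nabla F\|^2d\widetilde\nu+\int F^2d\nu\Big)\lesssim pS^2\int\|\nabla F\|^2d\widetilde\nu.$$
The last step uses $C_{\mathsf{PI}}(\nu)=4$ and $\nu\le\widetilde\nu$. $\square$

We mark each orthant independently with probability $t\in[t_0,2t_0]$, where
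$$t_0:=\frac\kappa{rS^4}=\frac{p^{14}}{r\kappa}.$$
Let $Z_{\mathcal M}$ be the mass of $2^{-p}e^{-V_{\mathcal M}}dx$. Let $z_0$ and $v_0$ be the integrals of $1$ and $x_1^2$ against this measure when no orthant is marked. Define $z_1$ and $v_1$ in the same way with every orthant marked. The ray decomposition gives
$$z_0\asymp v_0\asymp1,\qquad z_1\asymp S^2,\qquad v_1\asymp S^4.$$
Set $z(t)=(1-t)z_0+tz_1$ and $v(t)=((1-t)v_0+tv_1)/z(t)$.

**Lemma 18.** *For $t\in[t_0,2t_0]$, we have $v(t)\asymp\kappa/r$ and $tv'(t)/v(t)\gtrsim1$. With probability $1-o(1)$, the target satisfies Assumption 5 and*
$$|Z_{\mathcal M}/z(t)-1|\lesssim e^{-10L},\qquad|\Sigma_{11}-v(t)|\le\varepsilon v(t),\qquad\|\Sigma\|\lesssim v(t).$$

*Proof.* We have $tv_1\asymp\kappa/r\ge1$ and $tz_1\asymp p^7/r=o(1)$. So the derivative of the logarithm of the numerator of $v$, with respect to $\log t$, is at least $c$. The same derivative for the denominator is $o(1)$. This proves the first sentence.

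Each moment of order at most two of $2^{-p}e^{-V_{\mathcal M}}dx$ is an average of $2^p$ independent terms bounded by $CS^4\le Ce^{2L}$. By Chebyshev's inequality, all these moments are within $e^{-10L}$ of their expectations with probability $1-o(1)$. The expected measure is invariant under permutations and sign changes, so after normalization it has mean $0$ and covariance $v(t)I_p$. The three estimates follow, as does the second-moment bound in Assumption 5. $\square$

#### 5.3.3 Proof of Proposition 8

We may assume $N,Q\le e^{2L}$. Let $t_1=(1+C_1\varepsilon)t_0$, with $C_1$ large and $\varepsilon_0\le1/C_1$. By Lemma 18, thresholding $\widehat\Sigma_{11}$ identifies $t\in\{t_0,t_1\}$ with probability $2/3-o(1)$ under each hypothesis. We bound the information available for this test. The Gaussian coordinates are known and can be ignored.

**(1) A query reveals one mark.** This is immediate for a first-order query. For an RGO query at $(w,h)$, the distribution is $1/(2h)$-strongly log-concave, and its mode is within $Chp^2$ of $w$. Since $h\lesssim p^{-5}$, it gives mass at least $1-e^{-cp^3}$ to the ball of radius $2/p$ around $w$, whatever $\mathcal M$ is.

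On that ball, the potential depends only on the mark of one closed orthant containing $w$. Indeed, any point of the ball outside that orthant has $\tau\le2/p$. Up to a total variation error of $o(1)$, all $Q$ queries can therefore be simulated by looking up $Q$ marks.

**(2) A sample reveals one mark.** A sample can be generated from its orthant and the mark of that orthant, so we give these to the algorithm. Consider a planted experiment in which the $N$ orthants are independent and uniform. Their marks are independent Bernoulli variables with mean
$$\alpha_t:=tz_1/z(t)\asymp p^7/r,$$
and all other marks are independent with mean $t$.

When the sampled orthants are distinct, the likelihood ratio of the planted experiment to the true one is $(Z_{\mathcal M}/z(t))^N$. A repeated orthant has probability $O(N^2S^22^{-p})=o(1)$. By Lemma 18, the two experiments are within $o(1)$ in total variation.

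**(3) Testing.** In the planted experiment, the only data whose law depends on $t$ are $N$ Bernoulli$(\alpha_t)$ variables and at most $Q$ fresh Bernoulli$(t)$ variables. Both means change by a factor $1+O(\varepsilon)$ between the hypotheses. The Kullback–Leibler divergence between the two transcripts is therefore at most
$$C\varepsilon^2(N\alpha_{t_0}+Qt_0)\lesssim\frac{\varepsilon^2p^{14}}r\Big(N+\frac Q\kappa\Big).$$
By Pinsker's inequality, this must be bounded below by a constant. $\square$

### 5.4 Proof of Theorem 6

Part 1 follows from Propositions 7 and 8.

For part 2, normalize $\beta=1$. By Theorem 4(1), $K=\widetilde O(d\phi/\varepsilon^2)$ iterates suffice. If $N\ge K$, we use the independent samples. Otherwise we run the proximal sampler with $h=1/2$ from $\mu_0=\mathcal N(0,I/2)$.

Smoothness gives $\|\nabla V(0)\|^2\le2(V(0)-\inf V)\le2d$, and hence $V(x)\le\inf V+2d+\|x\|^2$. At least half the mass of $\pi$ lies in the ball of radius $2\kappa d$, so $\int e^{-V}\le e^{-\inf V+O(dL)}$. Thus
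$$\mu_0\le e^{O(dL)}\pi.\tag{5.5}$$
After $O(\kappa dL)$ steps, the chain is within $0.01$ of $\pi$ in total variation. Keeping every $O(\kappa)$-th iterate thereafter gives a chain with spectral gap at least $0.99$. The estimator uses $O(\kappa dL+\kappa K)$ RGO queries and achieves (1.1) with probability at least $0.9$. $\square$

## 6 Details for the applications

### 6.1 Isotropic rounding

*Proof of Corollary 10.* The spectral guarantee implies (1.1), so necessity follows from Theorem 6 with $\phi=\max(1,\kappa/d)$. For sufficiency, $\Sigma\succeq I/\beta$ gives $C_{\mathsf{PI}}((\Sigma^{-1/2})_\#\pi)\le\kappa$. Repeat §5.4 using Theorem 4(2). $\square$

### 6.2 First-order queries alone

*Proof of Corollary 11.* The lower bound is a special case of Theorem 6.

For the upper bound, we use the following case of [CCLZ26, Theorem 1.1]. Suppose $U\in C^2$ satisfies $\frac13I\preceq\nabla^2U\preceq I$, and a point with $\|\nabla U\|\le\sqrt{d/3}$ is given. For $\delta\le1/4$, the density proportional to $e^{-U}$ can then be sampled to total variation error $\delta$ with $O((d+\log(d/\delta))^{1/5}\log^{13/2}(d/\delta))$ expected gradient queries.

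After rescaling, each RGO query in §5.4 has this form. The bound (5.5) persists along the exact chain, and $\pi$ has exponential tails. So all query centers have norm $e^{O(L)}$ with probability $1-o(1)$, and gradient descent finds each reference point in $O(L)$ steps. Take $\delta=e^{-CL}$ and couple the implemented chain with the exact one. Stopping at a large constant times the bound on the expected cost leaves success probability at least $2/3$. $\square$

## 7 Concluding remarks

When a proximal step counts as one query, Theorem 6 answers the question of [KZ24] for smooth targets, up to logarithmic factors. A thinned Markov chain followed by the empirical covariance is optimal. Some restriction like $d\ge L^{C_0}$ is needed, because deterministic quadrature beats the rate $\varepsilon^{-2}$ in very low dimension.

With first-order queries alone, our bounds differ by the cost of one RGO query. That cost is not polylogarithmic in general [ZS26], and we do not know whether it can be amortized along the chain.

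Lemma 13 makes no reference to covariances. It may also give lower bounds for higher moment tensors and other statistics of smooth densities.

## Appendix A. Sampling from analytic potentials

The following lemma applies the collocation method of [LSV18].

**Lemma 19.** *Suppose $\frac12I\preceq\nabla^2U\preceq\frac32I$ on $\mathbb R^d$. Suppose also that $U$ is holomorphic, with $\|\nabla^2U\|\lesssim1$, on a tube of width $\rho\in[1,\sqrt d]$. Given a point within $O(\sqrt d)$ of the minimizer, one can sample from $\mu\propto e^{-U}$ to total variation error $\delta$ with at most $(\sqrt d/\rho)\operatorname{polylog}(d/\delta)$ gradient queries.*

*Proof.* Let $j=\lceil C\log(d/\delta)\rceil$.

**The ideal chain.** One step draws a standard Gaussian velocity and follows $\ddot v=-\nabla U(v)$ for a small constant time $T$. This preserves $\mu$. If two trajectories have the same initial velocity, their difference satisfies $\ddot e=-H_te$ with $\frac12I\preceq H_t\preceq\frac32I$. Hence
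$$\|e(T)\|\le(1-T^2/4+O(T^4))\,\|e(0)\|.$$
After $O(j)$ steps, the law is within $\sqrt d\,2^{-j}$ of $\mu$ in $W_1$. Except with probability $\delta/4$, all initial velocities have norm at most $R=C\sqrt{dj}$. On this event, the contraction keeps all positions within $O(R)$ of the minimizer.

**Solving the equation.** The vector field $G(v,\xi)=(\xi,-\nabla U(v))$ is $O(1)$-Lipschitz on the tube and has size $O(R)$ along the trajectory. The solution therefore extends holomorphically to a disc of radius $T_0=c\rho/R$ around each real time, and $\|G\|\lesssim R$ there.

Split time into intervals of length at most $T_0/j^2$. On each interval, interpolation at $j$ Chebyshev nodes has operator norm at most $j$. By Taylor's theorem, it approximates $G$ along the solution to error $O(R2^{-j})$. The Picard map with this interpolated integrand is a $\frac12$-contraction in the supremum norm, and it moves the exact solution by $O(R2^{-j})$.

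So $j$ Picard iterations, costing $j^2$ queries, solve one interval to error $O(R2^{-j})$. These errors add up to constant factors, by Grönwall's inequality within a step and by contraction between steps. There are $O(j^3R/\rho)$ intervals. This gives the stated cost, and a final error of at most $\delta^2/(Cd)$ when the constant in $j$ is large.

**Total variation.** Add $\mathcal N(0,t^2I)$ noise to the output, with $t=c\delta/\sqrt d$. This turns a $W_1$ error $e$ into a total variation error of at most $e/t$. Since $\mathbb E_\mu[\nabla U\nabla U^{\mathsf T}]\preceq\frac32I$, translating $\mu$ by $u$ changes it by at most $\|u\|$ in total variation. The noise therefore changes $\mu$ by at most $t\sqrt d$. The sum of all the errors is at most $\delta$. $\square$
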